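# On Least Favourable Distributions for the Nearest Neighbor Distance

Claude

*Autonomous unpublished manuscript*

## Summary

The finite sample risk of the nearest neighbor rule can be bounded through $Ed_m$, the expected distance from an observation to the nearest of $m$ independent copies.

Kulkarni and Posner [8] bounded $Ed_m$ by covering numbers, and Rizk [12] treated special distributions on the line. Among fixed densities on a convex body in $\mathbb R^d$, $d\ge2$, the uniform one gives the largest limit of $m^{1/d}Ed_m$; see [11]. We ask whether it also gives the best constant in a distribution-free bound.

On the circle it does, for every $m$. On a convex body it does not, in any dimension. For $d\ge2$ the best asymptotic constant exists, and fine lattices beat the uniform distribution. In the plane the effect of a fine lattice depends on whether a weighted mean number of lattice points per circle is above or below $2\pi$. It is above for the hexagonal lattice. It is below for the square lattice, and for all but finitely many lattices up to similarity. The best planar constant is at most $4/\pi$ times the uniform one.

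## 1 Introduction and Model

Let $X,X_1,\dots,X_m$ be independent with distribution $\mu$ on $\mathbb R^d$. Let $X'$ be the $X_i$ closest to $X$ in the Euclidean norm, ties being broken by index, and put $d_m=|X-X'|$.

In a two-class problem with posterior probability $\eta$, the nearest neighbor risk $R_m$ and its Cover–Hart limit $R_\infty=2E[\eta(X)(1-\eta(X))]$, see [4], satisfy
$$R_m-R_\infty=E\big[(1-2\eta(X))(\eta(X')-\eta(X))\big].$$
So $|R_m-R_\infty|\le K\,Ed_m$ if $\eta$ is $K$-Lipschitz, and every upper bound below carries over to the risk.

### 1.1 Nearest Neighbor Distance

Write $B(x,r)$ for the closed ball, $v_d$ for the volume of the unit ball, and $|S|$ for the volume of $S$. Then
$$Ed_m=\int\!\!\int_0^\infty\big(1-\mu(B(x,r))\big)^m\,dr\,\mu(dx).\tag{1.1.1}$$
For the uniform distribution on a convex body $S$ we have $m^{1/d}Ed_m\to c_d|S|^{1/d}$, see [11], where
$$c_d=\int_0^\infty e^{-v_dr^d}dr,\qquad c_1=c_2=\tfrac12 .$$

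**1.1.1 Definition**

Let $D_m(S)$ be the supremum of $Ed_m$ over all distributions on $S$. The uniform distribution is *asymptotically least favourable* on $S$ if $m^{1/d}D_m(S)\to c_d|S|^{1/d}$.

Moving all points by at most $\varepsilon$ changes $d_m$ by at most $2\varepsilon$. The supremum over distributions with a density is therefore the same.

### 1.2 Literature Review

Kulkarni and Posner [8] obtained bounds which give $D_m(S)=O(m^{-1/d})$ for $d\ge2$. Packing arguments, see Liitiäinen, Lendasse and Corona [9], give the asymptotic constant $2v_d^{-1/d}$ for unit volume, which is $1.128\ldots$ in the plane. These arguments apply to every configuration of points, so they cannot go below the value $1.074\ldots$ of the hexagonal arrangement. Clark and Evans [2] introduced the comparison with $c_2$ as an index of regularity, values above $c_2$ being read as repulsion.

Rizk [12, Section 5.6] studied unbounded support on the line. He showed that an interval of length $\ell$ contributes at most $\ell/(cm)$ to $Ed_m$, provided the density satisfies $-\log P(|X-x|>\varepsilon)\ge c\varepsilon f(x)$. He noted that the constant $c=2$ of the uniform case is available where $f$ is convex. Our question starts there: can any distribution do worse than the uniform one?

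Evans, Jones and Schmidt [6] and Penrose and Yukich [11] considered a fixed density. For $d\ge2$ and any density $f$ on $S$, Theorem 2.3 of [11] gives $m^{1/d}Ed_m\to c_d\int f^{1-1/d}$. By Hölder's inequality this is at most $c_d|S|^{1/d}$. Thus we are asking whether limit and supremum can be interchanged.

Our tools are known ones. We use the mean square theorem for lattice points of Cramér [5] and Bleher [1], surveyed in [7], and the transport theorem of Cordero-Erausquin [3] and McCann [10]. Integrating the trace of the derivative of a transport map is familiar from proofs of the isoperimetric inequality. Cutting into cubes is standard for Euclidean functionals [13].

### 1.3 Results of the work

Chapter 2 gives an inequality for every distribution on the line and every $m$, with equality in the uniform case. On a circle the uniform distribution maximizes $Ed_m$ for every $m$. On an interval it is not asymptotically least favourable, because of the end points.

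Chapter 3 shows that for $d\ge2$ and every convex body,
$$m^{1/d}D_m(S)\to\kappa_d|S|^{1/d},$$
where $\kappa_d$ depends only on $d$. It also bounds $\kappa_d$ from above.

Chapter 4 evaluates the effect of rounding to a fine lattice and deduces that $\kappa_d>c_d$ for all $d\ge2$. In particular
$$\tfrac12<\kappa_2\le\tfrac2\pi=0.636\ldots$$
We do not determine the exact value of $\kappa_d$.

## 2 The Line and the Circle

This chapter compares the nearest neighbor with the point that is nearest on the quantile scale.

### 2.1 Support in $(-\infty,\infty)$

**2.1.1 Lemma**

Let $U,U_1,\dots,U_m$ be independent and uniform on $(0,1)$, and let $U'$ be the $U_i$ nearest to $U$. The probability that $u\in[0,1]$ lies between $U$ and $U'$ is
$$w_m(u)=\frac{1-|1-2u|^{m+1}}{2(m+1)}+\frac{u(1-u)^m+u^m(1-u)}2.\tag{2.1.1}$$

**Proof:**
For $a<b$ the pair $(U,U')$ has density $m(1-\min\{2(b-a),b\})^{m-1}$ at $(a,b)$. Fix $b>u$ and integrate over $0<a<u$. If $b\ge2u$, the result is $um(1-b)^{m-1}$. If $b<2u$, splitting at $a=b/2$ gives
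$$\tfrac12(1-2b+2u)^m-\tfrac12\tfrac{d}{db}\big[b(1-b)^m\big].$$
Integrating over $u<b<1$ yields, both for $u\le\frac12$ and for $u>\frac12$,
$$P(U<u<U')=\frac{1-|1-2u|^{m+1}}{4(m+1)}+\frac{u(1-u)^m}{2}.$$
Replacing $u$ by $1-u$ gives $P(U'<u<U)$. ∎

**2.1.2 Theorem**

For every distribution function $F$ on $\mathbb R$ and every $m\ge1$,
$$Ed_m\le\int_{-\infty}^\infty w_m(F(y))\,dy .$$
Equality holds for the uniform distribution on an interval.

**Proof:**
Let $Q(u)=\inf\{y:F(y)\ge u\}$, and realize the sample as $X=Q(U)$, $X_i=Q(U_i)$. Then
$$d_m\le|Q(U)-Q(U')|=\int 1\{\min(U,U')\le F(y)<\max(U,U')\}\,dy,$$
with equality if $Q$ is affine. Take expectations and use Lemma 2.1.1. ∎

**2.1.3 Example**

For the standard normal and the standard exponential distribution, respectively,
$$Ed_m\sim\frac{\sqrt{2\log m}}m\qquad\text{and}\qquad Ed_m\sim\frac{\log m}{2m}.$$

Indeed, both densities satisfy $f\ge c\min(F,1-F)$ for some $c>0$. The first term of (2.1.1) is at most $\min\{u,1-u,1/(2m)\}$. The second is at most $\frac12\min(u,1-u)[(1-u)^{m-1}+u^{m-1}]$. Substituting $u=F(y)$ gives, for $m\ge2$,
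$$Ed_m\le\frac{Q(1-1/m)-Q(1/m)}{2m}+\frac3{cm},$$
which proves the upper bounds.

For the lower bounds fix $K>0$ and $0<\varepsilon<1$. If $f(x)\ge m^{\varepsilon-1}$ and $r\le K/(mf(x))$, then $\mu(B(x,r))\le2rf(x)(1+o(1))$ uniformly. By (1.1.1), $mEd_m$ is at least $\frac12(1-e^{-2K})-o(1)$ times the length of $\{f\ge m^{\varepsilon-1}\}$. This length is asymptotic to $2\sqrt{2(1-\varepsilon)\log m}$ and $(1-\varepsilon)\log m$, respectively. Let $K\to\infty$ and $\varepsilon\to0$.

### 2.2 Support on the Circle

**2.2.1 Theorem**

On $\mathbb R/\mathbb Z$ with the arc length distance, every distribution satisfies $Ed_m\le\frac1{2(m+1)}$ for all $m\ge1$. Equality holds for the uniform distribution.

**Proof:**
Extend the quantile function of the distribution on $[0,1)$ by $Q(u+1)=Q(u)+1$. It is nondecreasing, so
$$\int_0^1|Q(u+t)-Q(u)|\,du=|t|\qquad(t\in\mathbb R).$$
For uniform points on the circle, the nearest neighbor of $U$ is $U+W$, where $W\in[-\frac12,\frac12]$ is independent of $U$. Hence
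$$Ed_m\le E|Q(U+W)-Q(U)|=E|W|=\int_0^{1/2}(1-2r)^m dr=\frac1{2(m+1)}.$$
In the uniform case $d_m=|W|$. ∎

### 2.3 Support $S=[0,1]$

**2.3.1 Example**

For $m\ge5$ let $\mu_m$ have mass $1/(2m)$ at $1$, density $4/m$ on $(0,1)$, and the remaining mass at $0$. For $0<r<x\le1$, the quantity $m\mu_m(B(x,r))$ equals $8r$ if $r<1-x$, and $4(1-x+r)+\frac12$ otherwise. So (1.1.1) gives
$$\begin{aligned}\liminf_{m\to\infty} mD_m([0,1])\ge{}&4\int_0^1\!\!\int_0^{\min(x,1-x)}e^{-8r}dr\,dx\\&+4e^{-1/2}\int_{1/2}^1\!\int_{1-x}^xe^{-4(1-x+r)}dr\,dx+\tfrac12e^{-1/2}\int_0^1e^{-4r}dr.\end{aligned}$$
With $b=(1-e^{-4})/8$, the three terms are $\frac12-b$, $\ e^{-1/2}(b-\frac12e^{-4})$ and $e^{-1/2}b$. Their sum exceeds $0.52$, whereas $c_1=\frac12$.

## 3 The Best Constant for $d\ge2$

We now reduce the problem to periodic measures. The boundary plays no role in the limit, and a transport map replaces the quantile function.

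### 3.1 Periodic Measures

**3.1.1 Definition**

Let $\Lambda\ne0$ be a locally finite measure on $\mathbb R^d$, invariant under a lattice with half-open fundamental parallelepiped $\Omega$. Its density is $\vartheta(\Lambda)=\Lambda(\Omega)/|\Omega|$. Put
$$G(\Lambda)=\frac1{\Lambda(\Omega)}\int_\Omega\int_0^\infty e^{-\Lambda(B(x,r))}dr\,\Lambda(dx),\qquad \kappa_d=\sup_{\vartheta(\Lambda)=1}G(\Lambda).$$

Lebesgue measure gives $G=c_d$. By dilation, $G(\Lambda)\le\kappa_d\,\vartheta(\Lambda)^{-1/d}$ for every periodic $\Lambda$.

**3.1.2 Lemma**

$$\kappa_d\le\frac{d\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}\;c_d .$$

**Proof:**
Let $\vartheta(\Lambda)=1$. We use the transport theorem on a flat torus [3], [10]. It provides a periodic Lipschitz function $\psi$ such that $|u|^2/2-\psi(u)$ is convex and $T(u)=u-\nabla\psi(u)$ carries Lebesgue measure to $\Lambda$.

Let $\Pi$ be a Poisson process of intensity one. Its image $T(\Pi)$ misses a ball $B$ with probability $e^{-\Lambda(B)}$. The point of $\Pi$ nearest to $u$ is distributed as $u+W$, where the law of $W$ is rotation invariant and $E|W|=c_d$. Therefore
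$$G(\Lambda)=\frac1{|\Omega|}\int_\Omega E\,\mathrm{dist}(T(u),T(\Pi))\,du\le\frac1{|\Omega|}E\int_\Omega|T(u+W)-T(u)|\,du.\tag{3.1.1}$$

Suppose first that $\psi$ is smooth. Then $H=DT$ is periodic, symmetric and positive semidefinite, and its trace has mean $d$. From $T(u+w)-T(u)=\int_0^1H(u+tw)w\,dt$ and periodicity we get
$$\int_\Omega|T(u+w)-T(u)|\,du\le\int_\Omega|H(u)w|\,du .$$
If $H(u)$ has eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$, then
$$E|H(u)W|\le\sum_i\lambda_iE|\langle W,e_i\rangle|=\operatorname{tr}H(u)\,E|W_1|.$$
So the right side of (3.1.1) is at most $d\,E|W_1|$.

In general, mollify $\psi$. This preserves periodicity and the convexity condition, and the gradients converge in $L^1(\Omega)$. Hence the same bound holds. Finally, rotation invariance gives $E|W_1|=c_d\,\Gamma(d/2)/(\sqrt\pi\,\Gamma((d+1)/2))$. ∎

### 3.2 The Case of Bounded Support

**3.2.1 Theorem**

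For $d\ge2$ and every convex body $S\subset\mathbb R^d$,
$$\lim_{m\to\infty}m^{1/d}D_m(S)=\kappa_d|S|^{1/d}.$$

**Proof:**
We may assume $|S|=1$. Put $S_m=m^{1/d}S$, so that $m^{1/d}D_m(S)=D_m(S_m)$. Fix $K>0$.

(i) *Lower bound.* Let $\vartheta(\Lambda)=1$, and let $\mu$ be the normalized restriction of $\Lambda$ to $S_m$. Since $|\partial S|=0$, we have $\Lambda(S_m)\sim m$. For the same reason, the number of period cells whose $K$-neighborhood lies in $S_m$ is asymptotic to $m/|\Omega|$. For $x$ in these cells and $r\le K$ we have, uniformly,
$$(1-\mu(B(x,r)))^m=e^{-\Lambda(B(x,r))}+o(1).$$
Insert this in (1.1.1), and let $m\to\infty$ and then $K\to\infty$. We obtain $\liminf D_m(S_m)\ge G(\Lambda)$.

(ii) *Large distances.* Let $\mu$ be any distribution on $S_m$. For $r\le\operatorname{diam}S_m$, partition $S_m$ into at most $C_Smr^{-d}$ sets of diameter at most $r$, with masses $p_i$. As in [8],
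$$P(d_m>r)\le\sum_ip_i(1-p_i)^m\le C_Sr^{-d}.$$
For larger $r$ this probability is zero. Hence
$$Ed_m\le\int\!\!\int_0^Ke^{-m\mu(B(x,r))}dr\,\mu(dx)+C_SK^{1-d}.\tag{3.2.1}$$

(iii) *Upper bound.* Fix $s>0$. The set $S_m$ meets $n\sim m/s^d$ half-open cubes of a grid of side $s$. Translate each of them, with its share of $m\mu$, to the middle of its own cube of side $s+2K$. Put these $n$ larger cubes in a row and extend periodically. This defines a measure $\Lambda$ of density $m/(n(s+2K)^d)$.

A ball of radius $r\le K$ centered in one translated piece meets no other piece. Its $\Lambda$-mass is therefore at most the $m\mu$-mass of the original ball. So the double integral in (3.2.1) is at most
$$G(\Lambda)\le\kappa_d(1+2K/s)(1+o(1)),$$
uniformly in $\mu$. Let $m$, $s$ and $K$ tend to infinity, in this order. ∎

## 4 The Asymptotic Evaluation of $G$ for Fine Lattices

To show that $\kappa_d>c_d$, we round a Poisson process to a fine lattice. Rounding makes some points coincide, which shortens the distance. It also makes the mass of a ball oscillate with the radius, which lengthens the distance by convexity. In the plane the two effects have the same order.

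### 4.1 A General Result

Let $d\ge2$, and let $L\subset\mathbb R^d$ be a lattice of covolume one with dual lattice $L^*$. Put
$$N(R)=\#(L\cap B(0,R)),\qquad\Delta(R)=N(R)-v_dR^d .$$
The measure with mass $h^d$ at each point of $hL$ has density one. Its value of $G$ is
$$G_L(h)=\int_0^\infty e^{-h^dN(r/h)}dr .$$

For $k\in L^*\setminus\{0\}$ let $n(k)$ be the number of $k'\in L^*$ with $|k'|=|k|$. Define
$$Z=\sum_{k\ne0}|k|^{-d-1},\qquad Y=\sum_{k\ne0}n(k)|k|^{-d-1},\qquad\bar n(L)=\frac YZ\in[2,\infty].$$

Write $z_h(r)=h^d\Delta(r/h)$. The elementary bound $|\Delta(R)|\le C(1+R)^{d-1}$ gives
$$|z_h(r)|\le Ch(r+h)^{d-1}.\tag{4.1.1}$$
We have $G_L(h)-c_d=-I_1(h)+I_2(h)$, where
$$I_1(h)=\int_0^\infty e^{-v_dr^d}z_h\,dr,\qquad I_2(h)=\int_0^\infty e^{-v_dr^d}\big(e^{-z_h}-1+z_h\big)\,dr .$$

**4.1.1 Lemma**

As $h\to0$,
$$I_1(h)=\gamma_dZh^{d+1}+O(h^{d+2}),\qquad\gamma_d=\frac{\Gamma((d+1)/2)}{2\pi^{(d+3)/2}} .$$

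**Proof:**
Let $g(x)=\int_{|x|}^\infty e^{-v_dr^d}dr$ and $\hat g(\xi)=\int g(x)e^{-2\pi i\langle x,\xi\rangle}dx$. By Fubini's theorem,
$$I_1(h)=h^d\sum_{x\in L}g(hx)-\hat g(0).$$

The Fourier transform of $e^{-|x|}$ is $\gamma_d(|\xi|^2+(2\pi)^{-2})^{-(d+1)/2}$. The difference $g(x)-e^{-|x|}$ is a power series in $|x|$ without linear term. It therefore has the form $A_1(|x|^2)+|x|^3A_2(|x|^2)$ with entire functions $A_1,A_2$. Its weak derivatives up to order $d+2$ are $O(|x|^{1-d})$ near $0$ and decay exponentially, so they are integrable. Consequently
$$\hat g(\xi)=\gamma_d|\xi|^{-d-1}+O(|\xi|^{-d-2})\qquad(|\xi|\to\infty).$$
Poisson summation now applies and gives $I_1(h)=\sum_{k\ne0}\hat g(k/h)$. ∎

**4.1.2 Lemma**

$$\liminf_{h\to0}h^{-d-1}I_2(h)\ge\frac{Y}{4\pi^2dv_d}.$$

**Proof:**
Put $\theta=(d+1)\pi/4$ and $p(R)=R^{-(d-1)/2}\Delta(R)$. For $M>0$ let
$$p_M(R)=\frac1\pi\sum_{0<|k|\le M}\frac{\cos(2\pi|k|R-\theta)}{|k|^{(d+1)/2}},\qquad\sigma_M=\frac1{2\pi^2}\sum_{0<|k|\le M}\frac{n(k)}{|k|^{d+1}} .$$
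Fix $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi(r)\le r^{d-1}e^{-v_dr^d}$.

(i) Collect equal frequencies in $p_M$. The Riemann–Lebesgue lemma gives
$$\int\chi(r)\,p_M(r/h)^2dr\to\sigma_M\int\chi\qquad(h\to0).\tag{4.1.2}$$

(ii) We show that also
$$\int\chi(r)\,p(r/h)\,p_M(r/h)\,dr\to\sigma_M\int\chi .\tag{4.1.3}$$
The indicator of $B(0,R)$ has Fourier transform $(R/|k|)^{d/2}J_{d/2}(2\pi|k|R)$. By Hankel's expansion,
$$J_{d/2}(t)=\sqrt{2/(\pi t)}\;\mathrm{Re}\big[a(t)e^{i(t-\theta)}\big],$$
where $a(t)\to1$ and $a^{(j)}(t)=O(t^{-j})$ as $t\to\infty$. For $\phi\in C_c^\infty(0,\infty)$, apply Poisson summation to the smooth compactly supported function $x\mapsto\int_{|x|}^\infty\phi$. It follows that, as distributions on $(0,\infty)$,
$$p(R)=\frac1\pi\sum_{k\ne0}|k|^{-(d+1)/2}\,\mathrm{Re}\big[a(2\pi|k|R)e^{i(2\pi|k|R-\theta)}\big].$$

Insert this series in (4.1.3). The terms with $|k|\le M$ sum to $p_M(r/h)+o(1)$, uniformly on the support of $\chi$. By (4.1.2) they produce the asserted limit.

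A term with $|k|>M$ leads to finitely many integrals
$$\int\chi(r)\,a(2\pi|k|r/h)\,e^{2\pi i(|k|\pm\ell)r/h}dr,\qquad0<\ell\le M .$$
The lengths in $L^*$ form a discrete set, so $|k|\pm\ell\ge c|k|$ for some $c=c(M,L)>0$. Each derivative of $r\mapsto a(2\pi|k|r/h)$ is bounded on the support of $\chi$, uniformly in $k$ and $h\le1$. After $d$ partial integrations, each integral is $O((h/|k|)^d)$. Since $\sum_{k\neq0}|k|^{-d-(d+1)/2}<\infty$, these terms contribute $O(h^d)$ in total. This proves (4.1.3).

(iii) From $p^2\ge2pp_M-p_M^2$ we obtain
$$\liminf_{h\to0}\int\chi(r)\,p(r/h)^2dr\ge\sigma_M\int\chi .$$
The function $e^{-z}-1+z$ is nonnegative. On the support of $\chi$, (4.1.1) gives
$$e^{-z_h}-1+z_h=\big(\tfrac12+O(h)\big)z_h^2=\big(\tfrac12+O(h)\big)h^{d+1}r^{d-1}p(r/h)^2 .$$
Hence $\liminf h^{-d-1}I_2(h)\ge\frac12\sigma_M\int\chi$. Let $M\to\infty$, and let $\int\chi$ increase to $\int_0^\infty r^{d-1}e^{-v_dr^d}dr=1/(dv_d)$. ∎

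**4.1.3 Lemma**

If $d=2$, then $Y<\infty$ and $h^{-3}I_2(h)\to Y/(8\pi^3)$.

**Proof:**
Bleher's theorem [1], applied to an ellipse, states that $p$ is almost periodic in the Besicovitch sense $B^2$, with the Fourier series whose partial sums are the $p_M$. By Parseval's identity, $Y<\infty$ and
$$\int_0^T\Delta(R)^2dR\sim\frac{Y}{4\pi^2}T^2\qquad(T\to\infty).$$
For the square lattice this is Cramér's formula [5].

Thus $V_h(r)=h^{-3}\int_0^rz_h^2$ tends to $Yr^2/(4\pi^2)$, and $V_h(r)\le C(1+r^2)$ for $h\le1$. Since $e^{-z}-1+z\le\frac12z^2e^{|z|}$, (4.1.1) yields
$$h^{-3}I_2(h)\le\frac12\int_0^\infty e^{-\pi r^2+Ch(r+h)}\,dV_h(r).$$
By partial integration and dominated convergence, the right side tends to $Y/(8\pi^3)$. Lemma 4.1.2 gives the matching lower bound. ∎

**4.1.4 Theorem**

Let $d\ge2$ and $\tau_d=4\sqrt\pi\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$. Every lattice of covolume one satisfies
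$$\liminf_{h\to0}\frac{G_L(h)-c_d}{h^{d+1}}\ge\frac{Z}{4\pi^2dv_d}\big(\bar n(L)-\tau_d\big).$$
In the plane $\tau_2=2\pi$, and more precisely
$$G_L(h)=\frac12+\frac{Z}{8\pi^3}\big(\bar n(L)-2\pi\big)h^3+o(h^3).\tag{4.1.4}$$

**Proof:**
Combine Lemmas 4.1.1–4.1.3 and use $4\pi^2dv_d\gamma_d=\tau_d$. ∎

### 4.2 Special Lattices

A planar lattice is similar to its dual. For a prime $q$ put $e(q)=(q^{3/2}+1)/(q^{3/2}-1)$.

**4.2.1 The case of the hexagonal lattice**

The form $x^2+xy+y^2$ represents an integer $j\ge1$ in $6b(j)$ ways, where $b$ is multiplicative. We have $b(q^i)=i+1$ for primes $q\equiv1\pmod3$, and $b(q^i)\in\{0,1\}$ for all other primes. Since
$$\frac{\sum_{i\ge0}(i+1)^2t^i}{\sum_{i\ge0}(i+1)t^i}=\frac{1+t}{1-t},$$
the Euler products give
$$\bar n=6\,\frac{\sum_jb(j)^2j^{-3/2}}{\sum_jb(j)j^{-3/2}}=6\prod_{q\equiv1\,(3)}e(q)>6e(7)>\frac{20}3>2\pi .$$
Here we used $7^{3/2}<19$. Hence $G_L(h)>\frac12$ for all sufficiently small $h$.

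**4.2.2 The case of the square lattice**

The same computation for $x^2+y^2$ gives
$$\bar n=4\prod_{q\equiv1\,(4)}e(q)=\frac{4\,\zeta(3/2)\,(1-3^{-3/2}+5^{-3/2}-\cdots)}{\zeta(3)\,(1+2^{-3/2})}<\frac{4\cdot2.62\cdot0.9}{1.2\cdot1.35}<6 .$$
Hence $G_L(h)<\frac12$ for all sufficiently small $h$.

**4.2.3 The case of $\mathbb Z^d$, $d\ge3$**

The shell $2^i<|k|\le2^{i+1}$ contains at least $c\,2^{id}$ lattice points, and they have at most $3\cdot4^i$ different lengths. By the Cauchy–Schwarz inequality, the sum of $n(k)$ over the shell is at least $c'2^{i(2d-2)}$. So the shell contributes at least $c''2^{i(d-3)}$ to $Y$, and $\bar n=\infty$. Hence $G_L(h)>c_d$ for all sufficiently small $h$.

The next result shows that the behavior of the hexagonal lattice is exceptional in the plane.

**4.2.4 Theorem**

For each $\varepsilon>0$, only finitely many similarity classes of planar lattices satisfy $\bar n>4+\varepsilon$. In particular, every planar lattice outside finitely many classes has $G_L(h)<\frac12$ for all sufficiently small $h$.

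**Proof:**
Call a pair of perpendicular lines through $0$ a *frame* if both contain nonzero points of $L^*$. If $a,b$ are primitive vectors on them, the *index* of the frame is the integer $j=|a||b|$.

(i) Suppose $|k'|=|k|$ and $k'\ne\pm k$. Then $k+k'$ and $k-k'$ determine a frame, and $k'$ is the mirror image of $k$ in one of its two lines. Sorting the pairs $(k,k')$ by their frames $\mathcal F$, we can write
$$Y=2Z+\sum_{\mathcal F}Y_{\mathcal F},\qquad Y_{\mathcal F}\le2Z .$$
Moreover $2k=xa+yb$ with nonzero integers $x,y$, so $|k|^2\ge|xy|j/2$. Summing over $x,y$ gives $Y_{\mathcal F}\le Cj^{-3/2}$ with an absolute constant $C$.

(ii) A frame of index at most $T$ contains a nonzero lattice vector of squared length at most $T$. Two nonparallel vectors of this kind make an angle whose sine is at least $1/T$. So there are at most $\pi T$ such frames. By dyadic summation, the frames of index greater than $T$ contribute at most $C'T^{-1/2}$ to $Y$, with $C'$ absolute.

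Minkowski's theorem gives $Z\ge2(4/\pi)^{-3/2}>1$. Choose $T\geq1$ with $C'T^{-1/2}\le\varepsilon$. If $\bar n>4+\varepsilon$, there must then be two different frames $(a,b)$ and $(a',b')$, with indices $j,j'\le T$.

(iii) Since $jL^*\subset\mathbb Za+\mathbb Zb$, we can write $ja'=xa+yb$ and $jb'=x'a+y'b$. All four integers are nonzero, because the frames differ. Orthogonality gives
$$xx'|a|^2+yy'|b|^2=0 .$$
So $xy'$ and $x'y$ have opposite signs, and comparing determinants gives $|xy'|+|x'y|=jj'\le T^2$. Hence $|a|/|b|$ has finitely many possible values.

For each value, only finitely many lattices contain $\mathbb Za+\mathbb Zb$ with index at most $T$. This proves the first assertion. The second follows from (4.1.4) with $\varepsilon=2$. ∎

### 4.3 The Answer to the Question

**4.3.1 Theorem**

The uniform distribution is not asymptotically least favourable on any convex body in $\mathbb R^d$, $d\ge1$. For $d\ge2$,
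$$c_d<\kappa_d\le\frac{d\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}\,c_d .$$

**Proof:**
For $d=1$ use Example 2.3.1. For $d\ge2$ we have $\kappa_d\ge G_L(h)$ for every $L$ and $h$, so 4.2.1 and 4.2.3 give $\kappa_d>c_d$. Now apply Theorem 3.2.1 and Lemma 3.1.2. ∎

**4.3.2 Remarks**

The planar gain found here is small. A numerical evaluation, not used in the proofs, gives $G_L(h)\approx0.50006$ for the hexagonal lattice at $h^2=\frac16\log\frac54$. Still, 4.2.1 shows that the Clark–Evans index can exceed one for independent points, with no repulsion and no boundary effect.

We have not decided whether the hexagonal lattice is the only planar lattice with $\bar n>2\pi$.
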